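# Fairness in the Multi-Proposer-Multi-Responder Ultimatum Game on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-Proposer-Multi-Responder Ultimatum Game suggests a "fair" share of 36.8% for responders when everybody can reach everybody. Real communities, however, are sparse. We place one proposer on each node of a graph, assign responders to nodes independently and uniformly, and let them choose only a proposer at or next to their own node. Rewards are equal, there is a small minimum offer, and responders play an evolutionarily stable strategy after every set of offers. With at least two players in each role, we prove that on every connected graph the proposers have exactly one pure equilibrium, namely that of the fully connected game. Best replies in random order converge to it almost surely. For arbitrary patterns of access, we give a necessary and sufficient condition for this equilibrium to survive. We also identify 36.8% as an asymptotic ceiling. With $L$ responders, on any network and in any mixed or correlated equilibrium of the proposers, the responders' expected share of the available rewards is at most $(1-1/L)^{L-1}\to1/e$.

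## Introduction

In the Ultimatum Game (UG) of Güth et al. [1], a proposer offers part of a reward to a responder, who can take it or leave both with nothing. Theory predicts a minimal offer, whereas people commonly offer 40% to 50% [2]. One possible explanation is that our sense of fairness formed in groups where partners could be chosen.

Krakovská, Hanel and Broom [3] study this idea in the Multi-Proposer-Multi-Responder (MPMR) UG. Each of $K$ proposers announces an offer, each of $L$ responders picks a proposer, and every chosen proposer shares with one of its applicants. When responders behave in an evolutionarily stable way, the equilibrium offer is

$$s^*=\frac{L(K-1)^L}{K^{L+1}-(K-1)^{L-1}\big((K-1)K+L\big)}.\tag{1}$$

For large $K=L$ a responder then expects $1/e\approx36.8\%$ of a reward. The authors list equal access to all proposers among their simplifications and point to social networks as a natural setting for the game. This raises the question of whether their threshold survives when choice is local. Evolutionary models of the pairwise UG give reason for doubt, as their outcomes depend on the network [4, 5].

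In economics the fully connected game is known as finite directed search, and (1) corresponds to the price found by Burdett, Shi and Wright [6]. Galenianos and Kircher [7] prove existence and large-market convergence with heterogeneous sellers, and Kim and Camera [8] prove uniqueness. Buyers in these papers are identical and can reach every seller. Closest in spirit to our work, Acemoglu and Shimer [9] show that in a continuum economy the competitive outcome survives when workers sample only a few offers at random. Lester [10] combines fully informed and uninformed buyers. Babaioff, Lucier and Nisan [11] study price competition on graphs without capacity constraints, where prices fall to zero if no buyer is captive. Manea [12] relates bargaining power in networks to a decomposition into submarkets.

In this paper, we study the MPMR UG when responders independently draw the sets of proposers they can reach. We keep the equal rewards and evolutionarily stable responders of [3], and impose a small minimum offer. Our main result is that, with uniformly placed responders, (1) is the unique pure equilibrium on **every connected graph**, and that random-order best replies converge to it. The statement is exact for all $K,L\ge2$: the hub of a star and the end of a path earn what they would in a complete graph. We then determine all access networks on which (1) is an equilibrium. Finally, we bound the offers in all mixed and correlated equilibria. Uniqueness among mixed equilibria is not claimed.

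We first define the model and work through *Three Proposers and Two Responders*. The general results follow in *$K$ Proposers and $L$ Responders*, and their meaning for fairness is the subject of the *Discussion*. Formal statements and proofs are in the *Supplementary Information*.

## The Model

There are $K\ge2$ proposers, forming a set $V$, and $L\ge2$ responders. A *network* is a probability distribution $(m_N)$ on non-empty sets $N\subseteq V$. Sets with $m_N>0$ are called *types*, and every proposer belongs to some type. Each responder draws a type privately and independently.

In the first stage, each proposer $i$ offers a share $s_i\in[\varepsilon,1]$ of a unit reward. The small minimum offer $\varepsilon>0$, specified below, excludes the degenerate all-zero equilibria of [3]. In the second stage, the responders simultaneously choose one proposer each from their own type. A proposer $i$ with at least one applicant earns $1-s_i$, and one applicant, picked uniformly, earns $s_i$. Everybody else earns nothing. Rejecting all offers is dominated, so we omit it.

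The game of [3] has the single type $V$. Our main example is the *graph network* of a connected graph on $V$. Here a responder's type consists of a uniformly random node together with its neighbours.

The probability that a responder cannot reach anybody outside $S$ is

$$\mu(S)=\sum_{N\subseteq S}m_N .$$

A network satisfies the *tree condition* if

$$\mu(S)\le\frac{|S|-1}{K-1}\qquad\text{for every non-empty }S\subseteq V.\tag{T}$$

When all types are pairs, (T) says that $(K-1)m$ is a convex combination of spanning trees [13].

Every graph network satisfies (T). Indeed, by connectedness, a non-empty $S\ne V$ contains a node with a neighbour outside $S$, so $\mu(S)\le(|S|-1)/K$.

## Three Proposers and Two Responders

Let $K=3$ and $L=2$, so that $s^*=8/11$. Give the types $\{1,2\}$ and $\{2,3\}$ probabilities $\theta\ge1/2$ and $1-\theta$. No responder can reach both proposers 1 and 3.

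First take $\theta=1/2$. Starting from equal offers $s^*$, suppose proposer 1 lowers its offer until a responder chooses it with probability $x\in(0,1/3)$. The displaced responders crowd proposer 2. This pushes the other type towards proposer 3, until proposers 2 and 3 are each chosen with probability $(1-x)/2$. Indifference gives $s_1(2-x)=\frac4{11}(3+x)$, so proposer 1 earns

$$(1-s_1)\,x(2-x)=\tfrac5{11}\,x(2-3x).$$

This is largest at $x=1/3$, and the deviation does not pay. Congestion has made proposer 3 a full competitor of proposer 1.

An even spread of responders is possible whenever $\theta\le2/3$. This is not quite enough, because they also need room to move. Theorem 2 shows that $8/11$ is an equilibrium exactly when $\theta\le\sqrt{95/48}-3/4\approx0.657$.

## K Proposers and L Responders

### Responders' Strategy

Fix the offers. A responder strategy specifies, for each type, the probabilities of choosing its members. A type *uses* a proposer, or a set of proposers, if it goes there with positive probability. The *load* $p_i$ is the probability that a responder of random type chooses $i$, and we write $p(S)=\sum_{i\in S}p_i$. Put

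$$g(p)=1-(1-p)^L,\qquad f(p)=\frac{g(p)}p=\sum_{j=0}^{L-1}(1-p)^j .$$

The function $f$ is positive, convex and strictly decreasing on $[0,1]$. If the other responders follow a strategy with loads $p$, choosing $i$ earns $u_i/L$, where

$$u_i=s_if(p_i)$$

is the *value* of $i$. A strategy is an equilibrium if each type uses only its members of highest value.

All such equilibria have the same loads $p(s)$, and they resist every mutant that would change the loads (Proposition 1). Following [3], we assume that responders play such a strategy in every subgame. Their behaviour thus adjusts to the whole vector of offers.

We call the loads under equal offers the *densities* $\rho_i$. They are the balanced loads of Fujishige [14] and Hajek [15]. A network is *balanced* if every $\rho_i$ equals $1/K$.

### Proposers' Strategy

Proposer $i$ has the continuous payoff $\Pi_i(s)=(1-s_i)g(p_i(s))$. A *correlated equilibrium* is a distribution of offer vectors under which no proposer gains by applying a measurable map to its own offer. This includes the mixed Nash equilibria, which exist by Glicksberg's theorem.

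Define

$$\varphi(p)=\frac{pg'(p)}{g(p)},\qquad \sigma_n(p)=\frac{(n-1)\varphi(p)}{n-\varphi(p)} .$$

Thus $\varphi(p)$ is the probability that a chosen proposer has exactly one applicant, and (1) reads $s^*=\sigma_K(1/K)$. Throughout we take $0<\varepsilon<\frac12\min_i\varphi(\rho_i)$, which ensures $\varepsilon<s^*$.

In the fully connected game, all chosen proposers have the same value. On a network they can split into groups with different values, and these groups change with the offers. A small group competes weakly, which favours low offers. Under (T), however, a small group at the lowest value is also short of responders, which favours high offers. Lemma 4 shows that the second effect always outweighs the first.

This leads to Theorem 1: **under (T), the only pure equilibrium is for everybody to offer $s^*$, and best replies in random order converge to it almost surely.**

To find all networks on which this equilibrium exists, let $\Pi^*=(1-s^*)g(1/K)$. Put $M_1=g^{-1}(\Pi^*)$ and, for $k\ge2$,

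$$M_k=\inf\big\{x+(k-1)q:\ 0<x\le1/K,\ 0\le q\le1,\ g(x)-s^*xf(q)>\Pi^*\big\}.\tag{2}$$

These numbers depend only on $K$ and $L$. By Theorem 2, equal offers $s^*$ withstand every deviation in $(0,1]$ if and only if

$$\mu(S)\le M_{|S|}\qquad\text{for every non-empty }S\ne V.\tag{3}$$

Lastly, Theorem 3 covers all correlated equilibria. On every network, proposer $i$ never offers more than $\varphi(\rho_i)$. Call two proposers *twins* if they belong to the same types. If $L\ge5$ and each proposer has at least $n-1\ge1$ twins besides itself, then almost surely

$$\Big(1-\frac1n\Big)\varphi(\rho_i)\le s_i\le\varphi(\rho_i).\tag{4}$$

On graph networks with $L\ge5$, no twins are needed to confine all offers to $[\sigma_2(1/K),s^*]$.

## Discussion

On every graph network, the pure equilibrium gives both roles the payoffs found in [3]. Both fairness estimates of that paper therefore carry over: 36.8% when the roles are equally common, and 31.8% when they are equally profitable. Rewiring the graph changes nobody's payoff as long as the graph stays connected. Mixed equilibria cannot be greedy either. For $K=L\to\infty$, the interval containing their offers tends to

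$$\Big[\frac1{2e-3},\ \frac1{e-1}\Big]\approx[0.410,\ 0.582].$$

The number $1/e$ also acquires a second meaning. By Theorem 3, responders together expect at most the fraction $(1-1/L)^{L-1}$ of the $K$ rewards, whatever the network, the number of proposers and the equilibrium. This bound tends to $1/e$, and graph networks with $K=L\to\infty$ attain the limit.

Networks do matter when they contain bottlenecks, as in (3), or when responders cannot spread evenly. With $L\ge5$ and many twins per proposer, (4) nearly determines every offer from the densities. Crowded parts of a community then settle on lower offers.

Independent placement of responders is an important assumption. If each node held exactly one known responder, they could coordinate by staying at home, and coordination can drive offers to zero [3]. We also leave open whether a graph network can have a mixed equilibrium other than $s^*$.

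## Conclusions

The offers predicted by the MPMR UG do not require that everybody can reach everybody. With uniformly placed, uncoordinated and evolutionarily stable responders, congestion transmits competition across any connected graph and reproduces the fully connected pure equilibrium exactly. As the number of responders grows, no network gives them more than the limiting share $1/e$ of the available rewards.

# Supplementary Information

We treat the responders first, then the proposers' pure equilibria, and finally mixed and correlated equilibria. Inequalities between vectors are coordinatewise, and $\mathbf s^*=(s^*,\dots,s^*)$.

## Evolutionarily Stable Strategy

In this section offers may be any positive numbers. The first proof is the standard potential argument for congestion games [16].

**Proposition 1.** *For all positive offers the responders have an equilibrium strategy, and all equilibrium strategies have the same loads $p$. An equilibrium strategy earns strictly more than any mutant with loads $q\ne p$, at every mutant frequency $\delta\in(0,1]$.*

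*Proof.* Maximise $\sum_is_i\int_0^{p_i}f$ over all strategies. The first-order conditions are the equilibrium conditions. The advantage of an equilibrium strategy over the mutant, multiplied by $L$, is

$$\sum_i(p_i-q_i)s_if\big(p_i+\delta(q_i-p_i)\big)>\sum_i(p_i-q_i)s_if(p_i)\ge0 .$$

The case $\delta=1$ shows that the mutant is not an equilibrium. ∎

Always $p(S)\ge\mu(S)$. We call $S$ *tight* if equality holds, that is, if every type that uses $S$ is contained in $S$.

**Lemma 1.**

*(a) Let offers $s,s'$ have loads $p,p'$ and values $u,u'$, and let $t>0$. If $s\le ts'$, then $u\le tu'$. If also $s_i=ts_i'$, then $p_i\ge p_i'$. In particular, $p(s)$ is continuous and $p_i$ is non-decreasing in $s_i$.*

*(b) The sets $\{j:u_j\le c\}$ and $\{j:u_j<c\}$ are tight. Intersections of tight sets are tight.*

*(c) We have $0<\rho_i<1$. The network is balanced if and only if $\mu(S)\le|S|/K$ for all $S$.*

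*(d) Under (T), $\mu(S)<|S|/K$ for every non-empty $S\ne V$. The network is then balanced, and all values are equal whenever all loads are close enough to $1/K$.*

*Proof.* (a) Scaling all offers leaves the loads unchanged, so take $t=1$. Suppose $\gamma=\max_ju_j/u_j'>1$, and let $A$ be the set of maximisers. Then $p_j<p_j'$ on $A$.

If a type $N$ uses $j\in A$ under $s'$, then $u_l<\gamma u_l'\le\gamma u_j'=u_j$ for every $l\in N\setminus A$. Under $s$ this type therefore uses only $A$. Hence $p(A)\ge p'(A)$, a contradiction. The other assertions follow from $f(p_i)=u_i/s_i$.

(b) A type that uses $j$ has no member of value above $u_j$. A type that uses the intersection of two tight sets is contained in both.

(c) Under equal offers, a type containing $i$ uses some $j$ with $0<\rho_j\le\rho_i$. All densities are thus positive, and so all are below one. The set $D$ of proposers of maximal density is tight, giving $\mu(D)=|D|\max_i\rho_i$. Together with $\mu(S)\le\rho(S)$, this proves the equivalence.

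(d) For $k<K$ we have $(k-1)/(K-1)<k/K$. When loads are near $1/K$, the only non-empty tight set is therefore $V$. By (b), all proposers have minimal value. ∎

## Proposers' Pure Equilibria

We need four lemmas before the main theorem. Write $O(s)=s/(1-s)$ for the odds of $s$, and put

$$r(p)=O(\varphi(p)),\qquad w(p)=-\frac{f(p)}{f'(p)}=\frac p{1-\varphi(p)} .$$

The function $w$ is continuous and positive on $[0,1]$, with $w(p)\ge p$. Note also that

$$O(\sigma_n(p))=(1-1/n)\,r(p).$$

The monotonicity of $pr(p)$ below is also proved in the supplement to [3].

**Lemma 2.** *On $(0,1)$, the functions $pr(p)$, $r(p)$ and $\varphi(p)$ are strictly decreasing, and $w(p)/(1-p)$ is increasing. If $L\ge5$, then $w$ is non-decreasing.*

*Proof.* With $z=p/(1-p)$,

$$pr(p)=\frac{L(1-p)}{\sum_{j=2}^L\binom Ljz^{j-2}} .$$

This is strictly decreasing, and hence so are $r$ and $\varphi$.

Let $t=1-p$ and $F(t)=\sum_{j<L}t^j$. Then $(1-p)/w=tF'/F$ is the mean of $j$ under weights $t^j$. Its derivative in $\log t$ is a variance, so it increases with $t$.

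Finally, $dw/dp=(FF''-F'^2)/F'^2$, and

$$t^2(FF''-F'^2)=\frac12\sum_{j,l<L}\big[(j-l)^2-j-l\big]t^{j+l}=\sum_{n=0}^{2L-2}\frac{d_n+1}6\big[d_n(d_n+2)-3n\big]t^n ,$$

where $d_n=\min(n,2L-2-n)$. The last bracket is non-negative for $n\le L-1$ and decreasing afterwards. So the coefficients are non-negative up to some index $n_0$ and negative beyond it. On $[0,1]$ the polynomial is therefore at least $t^{n_0}$ times its value at $1$. That value is $L^2(L-1)(L-5)/12$. ∎

When $p_i>0$, the *rivals* of $i$ are the proposers $j\ne i$ with $p_j>0$ and $u_j=u_i$. Let $R_i$ be the sum of $w(p_j)$ over the rivals, and define

$$\tau_i=\varphi(p_i)\frac{R_i}{R_i+p_i},\qquad\text{so that}\qquad O(\tau_i)=r(p_i)\frac{R_i}{R_i+w(p_i)} .\tag{5}$$

By Lemma 1(b), the total load of $i$ and its rivals is

$$\mu(\{j:u_j\le u_i\})-\mu(\{j:u_j<u_i\}).\tag{6}$$

**Lemma 3.** *Fix the other offers. For all but finitely many $s_i\in(0,1)$ with $p_i>0$, the derivative $\partial\Pi_i/\partial s_i$ exists and has the sign of $\tau_i-s_i$.*

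*Proof.* The equilibrium conditions are polynomial, so $s_i\mapsto p(s)$ is semialgebraic. A semialgebraic function of one variable is $C^1$ and of locally constant sign outside a finite set [17]. After removing finitely many points, we may thus work on an interval where $p$ is $C^1$, and where the set of positive loads and the ordering of the values, including ties, are constant. On it, (6) is constant.

If $i$ has no rivals, then $p_i$ is constant, $\tau_i=0$ and the derivative is negative.

Otherwise, let a dot denote $d/ds_i$ and put $\lambda=\dot u_i/u_i$. Differentiating $s_jf(p_j)=u_i$ gives $\dot p_j=-w(p_j)\lambda$ for each rival, and $\dot p_i=w(p_i)(1/s_i-\lambda)$. These derivatives sum to zero, so $\dot p_i=R_i\lambda$ and $\lambda>0$. From $\Pi_i=g(p_i)-p_iu_i$ we obtain

$$\dot\Pi_i=\lambda\big[(g'(p_i)-u_i)R_i-p_iu_i\big]=\lambda f(p_i)(R_i+p_i)(\tau_i-s_i).\qquad∎$$

Since $\Pi_i$ is continuous, the exceptional points do not affect conclusions about monotonicity. The next lemma contains the two central estimates.

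**Lemma 4.**

*(a) If $s_i=\max_js_j$ and $p_i\ge1/K$, then $\tau_i(s)\le s^*$ and $\limsup_{s'\to s}\tau_i(s')\le s^*$. Both inequalities are strict if $p_i>1/K$.*

*(b) Let $T$ consist of $k\ge2$ proposers with equal values, positive loads and $p(T)\le(k-1)/(K-1)$. If $i\in T$ has the lowest offer in $T$, then $p_i\le1/K$ and $\tau_i\ge s^*$. This holds even if $R_i$ counts only rivals in $T$.*

*Proof.* Write $x=p_i$.

(a) If $x=1$, use $\tau_i\le\varphi(p_i)$ and $\varphi(1)=0$. Now let $x<1$. At all profiles near $s$, every rival of $i$ belongs to $J=\{j\ne i:u_j(s)=u_i(s)\}$. At $s$, members of $J$ have loads at most $x$. Lemma 2 gives

$$\sum_{j\in J}w(p_j)\le\frac{w(x)}{1-x}\sum_{j\ne i}(1-p_j)=w(x)\frac{K-2+x}{1-x}.$$

By (5), $O(\tau_i)$ and its upper limit are at most $r(x)(K-2+x)/(K-1)$. This expression is strictly decreasing in $x$ and equals $O(s^*)$ at $x=1/K$.

(b) Put $P=p(T)$, $y=P/k$ and $A=k-1-P\ge0$. Proposer $i$ has the smallest load in $T$, so

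$$x\le y\le\frac{k-1}{k(K-1)}\le\frac1K .$$

Lemma 2 gives $\sum_{j\in T\setminus\{i\}}w(p_j)\ge w(x)(A+x)/(1-x)$. Since $r(p)$ and $pr(p)$ decrease,

$$O(\tau_i)\ge r(x)\frac{A+x}{A+1}\ge r(y)\frac{A+y}{A+1}=\frac{k-1}P\,yr(y)\ge\frac{K-1}K\,r(1/K)=O(s^*).\qquad∎$$

**Lemma 5.**

*(a) On a balanced network, if $s_i=\max_js_j>s^*$, then every best reply of $i$ is below $s_i$. Consequently, no best reply exceeds both $s^*$ and all the other offers.*

*(b) Under (T), if $s\le\mathbf s^*$ and $s\ne\mathbf s^*$, then some proposer has all its best replies above its current offer.*

*(c) Under (T), each proposer's only best reply at $\mathbf s^*$ is $s^*$.*

*Proof.* (a) By comparison with equal offers, Lemma 1(a) shows that a highest offer has load at least $1/K$. By Lemmas 3 and 4(a), $\Pi_i$ is strictly decreasing on $[s_i-\delta,1]$ for some $\delta>0$.

(b) A proposer with zero load earns nothing at its current offer or below, and earns a positive amount by offering $s^*$. We may therefore assume that all loads are positive.

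Let $u_0=\min_ju_j$. Lemma 1(a) gives $u_j\le s^*f(1/K)$ for all $j$. Equality for all $j$ would give $p_j\le1/K$ for all $j$, and hence $s=\mathbf s^*$. Thus $u_0<s^*f(1/K)$.

Choose a minimal non-empty tight set $T\subseteq\{j:u_j=u_0\}$. As $\mu(T)=p(T)>0$, condition (T) gives $|T|\ge2$. Let $i$ have the lowest offer in $T$. Lemma 4(b) gives $p_i\le1/K$, so $s_i=u_0/f(p_i)<s^*$.

*A slightly higher offer is better.* On a short interval of offers just above $s_i$, the sets $C=\{j:u_j\le u_i\}$ and $D=\{j:u_j<u_i\}$ are constant and tight. By continuity they are also tight at $s$. The tight set $T\cap C$ contains $i$, while the tight set $T\cap D$ does not. By minimality, $T\subseteq C$ and $T\cap D=\emptyset$.

All other members of $T$ thus remain rivals of $i$. By Lemma 4(b) at $s$ and continuity, $\tau_i$ exceeds the offer on a short interval above $s_i$. The payoff strictly increases there.

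*No lower offer is better.* Let $s_i'<s_i$ give $i$ a positive load, and mark the new quantities by primes. If $u_j'\ge u_0$ throughout $T$, then $p_j'\le p_j$ on $T$, strictly for $j=i$. This contradicts $p'(T)\ge\mu(T)=p(T)$.

So the new minimal value is below $u_0$. The set $T'$ on which it is attained is tight after the change, and

$$p_j'>p_j\qquad\text{for all }j\in T'\setminus\{i\}.\tag{7}$$

Since $p'(T')=\mu(T')\le p(T')$, we must have $i\in T'$.

A type that uses $T'\setminus T$ after the change is contained in $T'$ but not in $T$. Before the change it did not use the tight set $T$, so it used only $T'\setminus T$. Hence $p'(T'\setminus T)\le p(T'\setminus T)$, and (7) forces $T'\subseteq T$.

Thus $i$ has the lowest offer in $T'$. All new loads in $T'$ are positive, and $|T'|\ge2$ by (T). Lemma 4(b) gives $\tau_i'\ge s^*>s_i'$. On $(0,s_i]$ the payoff is therefore zero while the load is zero, and strictly increasing afterwards. This proves (b).

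(c) Part (a) excludes higher offers. The preceding argument for lower offers applies at $\mathbf s^*$ with $T=V$ and any $i$. ∎

The convergence part of the main theorem uses the idea of weak acyclicity [18].

**Theorem 1.** *Let $K,L\ge2$, and let the network satisfy (T), as the network of every connected graph does.*

*(a) The profile $\mathbf s^*$ is the proposers' unique pure equilibrium. It is strict, and all its loads equal $1/K$.*

*(b) Start from any offers in $[\varepsilon,1]^K$. At each step, let a proposer drawn uniformly and independently of the past switch to any best reply. Then the offers converge to $\mathbf s^*$ almost surely.*

*Proof.* Part (a) follows from Lemmas 1(d) and 5.

For (b), note that the best-reply correspondence has a closed graph, since payoffs are continuous. We first show that for small $\eta>0$ the process cannot leave $B=[s^*-\eta,s^*+\eta]^K$.

Best replies from $B$ are at most $s^*+\eta$ by Lemma 5(a). By Lemma 5(c), they tend uniformly to $s^*$ as $\eta\to0$. Suppose $i$ had a best reply $b<s^*-\eta$. For offers in $[b,s^*-\eta]$, proposer $i$ has the lowest offer, all loads are positive, and all values are equal by Lemma 1(d). Lemma 4(b) with $T=V$ shows that its payoff strictly increases there, a contradiction.

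Next we show that $B$ is reached. Lemma 5(b) applies on the compact set $[\varepsilon,s^*]^K\setminus\operatorname{int}B$. By compactness and the closed graph, there are $\delta>0$ and $\eta'\in(0,\eta]$ with the following property.

1. At every profile in $[\varepsilon,s^*+\eta']^K\setminus B$, some proposer has all its best replies at least $\delta$ above its offer.

In the same way, Lemma 5(a) gives $\delta'\in(0,\eta'/2]$ with a second property.

2. At every profile with $\max_js_j\ge s^*+\eta'$, some proposer offering more than $s^*+\eta'/2$ has all its best replies at least $\delta'$ below its offer.

Each move of the second kind lowers $\sum_j\max(s_j-s^*,0)$ by at least $\delta'$. At most $K/\delta'$ such moves lead into $[\varepsilon,s^*+\eta']^K$, which cannot be left by Lemma 5(a). Then at most $K/\delta$ moves of the first kind lead into $B$.

With $n=\lceil K/\delta+K/\delta'\rceil$, the probability of entering $B$ within $n$ steps is thus at least $K^{-n}$ after any history. So $B$ is entered almost surely. Let $\eta\to0$ along a sequence. ∎

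**Theorem 2.** *Let $K,L\ge2$, and let the network be arbitrary. No proposer gains by deviating from $\mathbf s^*$ to an offer in $(0,1]$ if and only if (3) holds.*

*Proof.* Call the pairs $(x,q)$ in (2) *profitable*. The pairs $(1/K,q)$ with $q>1/K$ are profitable, and $M_1<1/K$. Hence $M_k\le k/K$ for all $k$.

Consider

$$\psi(x)=g(x)-s^*xf\Big(\frac{1-x}{K-1}\Big).$$

It is concave, because $g$ is concave and $f((1-x)/(K-1))$ is increasing and convex in $x$. Moreover $\psi(1/K)=\Pi^*$, and

$$\psi'(1/K)=f(1/K)\Big[\varphi(1/K)-s^*\,\frac{K-\varphi(1/K)}{K-1}\Big]=0 .$$

Thus $\psi\le\Pi^*$, and every profitable pair has $q>(1-x)/(K-1)\ge1/K$. It follows that $M_K=1$, so the inequality in (3) always holds for $S=V$. The infimum in (2) is never attained, since $q$ can be decreased slightly.

*Sufficiency.* By (3) the network is balanced, so Lemmas 3 and 4(a) exclude upward deviations. Suppose $i$ gains from a lower offer. Its new load $x$ lies in $(0,1/K]$. Consider the tight set $S=\{j:u_j\le u_i\}$.

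If $S=\{i\}$, then $\mu(S)=x$ and $g(x)>\Pi^*$, contrary to (3). Otherwise let $q$ be the smallest load in $S\setminus\{i\}$. Then $s^*f(q)\le u_i$, so

$$\Pi^*<g(x)-xu_i\le g(x)-s^*xf(q).$$

The pair $(x,q)$ is profitable. Hence $\mu(S)=p(S)\ge x+(|S|-1)q>M_{|S|}$, again a contradiction.

*Necessity.* If the network is not balanced, some proposer has load above $1/K$ at $\mathbf s^*$. By Lemmas 3 and 4(a), it gains from a slightly lower offer.

Suppose then that the network is balanced and $\mu(S)>M_k$, where $k=|S|$. If $k=1$, the member of $S$ gains from an offer near zero. If $k\ge2$, take a profitable pair with $x+(k-1)q<\mu(S)$, and let some $i\in S$ offer $s^*f(q)/f(x)$.

If $p_i<x$, then $u_i>s^*f(q)$, and some other member of $S$ has load above $q$. The tight set $\{j:u_j\le s^*f(q)\}$ is then non-empty and omits $i$. All its loads are at least $q>1/K$, contradicting balance. Therefore $p_i\ge x$, and $i$ earns at least $g(x)-s^*xf(q)>\Pi^*$. ∎

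## Mixed and Correlated Equilibria

We examine the extreme offers in the support, as is customary in price competition (see, e.g., [19]).

**Lemma 6.** *Let $Z$ be the support of a correlated equilibrium, and fix a proposer $i$.*

*(a) Suppose its highest offer $b$ in $Z$ exceeds $\varepsilon$. Then there are profiles $s^{(\ell)}\to s\in Z$, with $s_i=b$, at each of which either $p_i=0$ or $\tau_i\ge s_i^{(\ell)}$.*

*(b) Suppose its lowest offer $b$ in $Z$ is below $1$, and some fixed offer earns it a positive payoff against every profile in $Z$. Then there are profiles $s^{(\ell)}\to s\in Z$, with $s_i=b$, at each of which $p_i>0$ and $\tau_i\le s_i^{(\ell)}$.*

*Proof.* (a) Otherwise $p_i>0$ and $\tau_i<s_i$ throughout a neighbourhood of the compact set $Z\cap\{s_i=b\}$. For small $\delta>0$, this neighbourhood contains every $s\in Z$ with $s_i>b-\delta$, together with the segment obtained by lowering $s_i$ to $b-\delta$. By Lemma 3, this replacement is strictly profitable on an event of positive probability.

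(b) Otherwise the same reasoning applies to raising every offer below $b+\delta$ to $b+\delta$. This never lowers the payoff, and strictly raises it whenever the original load is positive. So the load is almost surely zero on the event $s_i<b+\delta$. Switching to the fixed offer on that event is then profitable. ∎

**Theorem 3.** *Let $K,L\ge2$, and consider any correlated equilibrium of the proposers on any network. The following hold at every profile in its support.*

*(a) We have $s_i\le\varphi(\rho_i)$ for all $i$. A responder of type $N$ expects at most $(1-\min_{i\in N}\rho_i)^{L-1}$, and all responders together expect at most $K(1-1/L)^{L-1}$.*

*(b) If the network is balanced, then $s_i\le s^*$ for all $i$.*

*(c) If $L\ge5$ and every proposer has at least $n-1\ge1$ twins besides itself, then $s_i\ge\sigma_n(\rho_i)\ge(1-1/n)\varphi(\rho_i)$ for all $i$.*

*(d) If $L\ge5$ and the network is that of a connected graph, then $s_i\ge\sigma_2(1/K)$ for all $i$.*

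*Proof.* Let $Z$ be the support. For any positive decreasing function $h$, the offers $h(\rho_j)$ have loads $\rho$. Indeed, the values $h(\rho_j)f(\rho_j)$ are ordered as under equal offers, so the same responder strategy is an equilibrium. We apply this with $h=\varphi$ and $h=\sigma_n$.

(a) Let $t$ be the maximum of $s_j/\varphi(\rho_j)$ over $s\in Z$ and $j\in V$, attained by proposer $i$. Suppose $t>1$. At every $s\in Z$ with $s_i=t\varphi(\rho_i)$, Lemma 1(a) gives $p_i\ge\rho_i>0$. The upper limit of $\tau_i$ there is at most $\varphi(p_i)\le\varphi(\rho_i)<s_i$. This contradicts Lemma 6(a).

Lemma 1(a) now gives $u_i\le\varphi(\rho_i)f(\rho_i)=L(1-\rho_i)^{L-1}$, which is the bound for each type. Under equal offers, every type uses only its members of least density. The responders' total is therefore at most

$$L\sum_Nm_N\Big(1-\min_{i\in N}\rho_i\Big)^{L-1}=\sum_iL\rho_i(1-\rho_i)^{L-1}\le K\Big(1-\frac1L\Big)^{L-1}.$$

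(b) A proposer making the highest offer in $Z$ has load at least $1/K$. If that offer exceeded $s^*$, Lemma 4(a) would contradict Lemma 6(a).

(c), (d) In case (d) put $n=2$, and recall that all densities equal $1/K$. Let $t$ be the minimum of $s_j/\sigma_n(\rho_j)$ over $s\in Z$ and $j\in V$, attained by proposer $i$. Suppose $t<1$.

By (a) and Lemma 1(a), the offer $\varphi(\rho_i)$ earns $i$ a positive payoff against all of $Z$. Take $s^{(\ell)}\to s$ from Lemma 6(b), so that

$$\limsup_\ell\tau_i(s^{(\ell)})\le t\,\sigma_n(\rho_i)<\sigma_n(\rho_i).\tag{8}$$

Pass to a subsequence along which the rivals of $i$ and the set $C=\{j:u_j\le u_i\}$ are constant. Put $x=p_i(s)$. Lemma 1(a) gives $x\le\rho_i$.

Let $m_0$ be the smallest probability of a type. Along the sequence, (6) is a positive sum of type probabilities, so $p_i+R_i\ge m_0$. If $x=0$, then (5) gives $\tau_i\to1$, contrary to (8). Hence $x>0$.

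We claim that $i$ has at least $n-1$ rivals along the sequence whose limiting loads are at least $x$.

In case (c), let $j$ be a twin of $i$. Twins with positive loads have equal values, since a type using either can reach the other. In particular $\rho_j=\rho_i$, and so $s_j\ge s_i$. At $s$ some type uses $i$, giving $u_j\le u_i$ and thus $p_j\ge x>0$. For large $\ell$ both loads are positive, so $j$ is a rival.

In case (d), $i$ has the lowest offer at $s$. Every member of $C$ therefore has limiting load at least $x$, and it suffices to find one rival. If there were none, (6) would give $x\ge m_0\ge1/K$. As $C$ is tight, $\mu(C)\ge|C|/K$. By Lemma 1(d), $C=V$, and so all limiting loads equal $1/K$. The same lemma then makes every other proposer a rival for large $\ell$, a contradiction. This proves the claim.

Since $L\ge5$, the function $w$ is non-decreasing, so $\lim_\ell R_i\ge(n-1)w(x)$. By (5),

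$$\lim_\ell O(\tau_i)\ge(1-1/n)\,r(x)\ge(1-1/n)\,r(\rho_i)=O(\sigma_n(\rho_i)),$$

which contradicts (8). ∎
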